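# Tight Bounds on the Advantage of Curriculum Learning on Polynomial Targets with Mixed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Presenting inputs of low Hamming weight first is known to help gradient methods learn a single parity. For targets with several monomials, experiments indicate that the benefit can stop at the first monomial, and it was left open whether more phases or self-paced selection can restore it. We determine the power of such curricula for sums of $s$ monomials of degree at most $k$ on $d$ bits, with coefficients on a polynomial grid. Up to polynomial factors, the cost of learning from noisy gradients is $d^{\Theta(k)}$ on uniform inputs, $d^{\Theta(\min\{k,\log s\})}$ with the square loss and a curriculum that ignores the labels, and $(2+k/\log s)^{\Theta(\log s)}$ with a self-paced curriculum. No loss or architecture improves the last bound. For $k=O(\log d)$ we need no assumption on the coefficients: a 2-layer ReLU network, grown from gradient signals during sparse-to-dense sweeps over one fixed mixed distribution, learns every polynomial with polynomially many monomials in polynomial time. This curriculum uses $O(\log d)$ biases, and we show that this many are necessary when the labels are noisy.

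## 1 Introduction

A teacher can help a student by moving from easy material to hard material, and by choosing exercises according to the student's mistakes. In machine learning, the first strategy is called *Curriculum Learning (CL)* [BLCW09]. Curricula that react to the current model are called *self-paced* [KPK10].

Parities have been a main test case for the theory of CL. Call an input in $\{\pm1\}^d$ *sparse* if its coordinates are biased towards $+1$, and *dense* if it is uniform. Abbe, Cornacchia and Lotfi [ACL23] proved that, on a mixture of the two, a network that sees the sparse inputs first can learn a parity in fewer steps than one that sees shuffled data. Their experiments on sums of two monomials were less encouraging: the curriculum mostly helped with the monomial of lowest degree. They asked which curriculum suits several monomials, and suggested two candidates, phases of increasing Hamming weight and self-paced selection.

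We answer this question, with bounds that match up to the constant in the exponent. The two candidates together are optimal, and neither suffices alone.

A small example shows why both are needed. Let $f(x)=(x_1-x_2)(x_3-x_4)/4$. Under any distribution that depends only on the Hamming weight, $f$ is uncorrelated with every coordinate. Thus sparse inputs alone do not reveal its support. Weighting the samples by their residual gives access to $f^2=(1-x_1x_2)(1-x_3x_4)/4$. On dense inputs, $f^2$ is also uncorrelated with every coordinate. On sparse inputs, it is correlated with all four relevant ones.

Our main structural result says that something similar always happens. Suppose that a model has fitted a downward closed family of monomials and still has a nonzero residual $r$. Then, at some phase of the curriculum, $r$ or $r^2$ is correlated with a feature obtained by adding one coordinate to a known monomial. The statement is quantitative, and it needs neither generic coefficients nor randomly perturbed biases.

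### 1.1 Related Literature

The benefit of sparse-first curricula for one parity is analyzed in [CM23, ACL23], and a curriculum of increasing Hamming weight is tested in [ABLR23]. Adaptive curricula for reasoning models are studied in [RHD+26]. On uniform inputs, adding one coordinate at a time succeeds for staircase functions [ABB+21], while parities of degree $k$ have statistical query complexity $d^{\Omega(k)}$ [Kea98, BFJ+94].

The closest earlier work is by Arpe and Mossel [AM08], who learn Boolean $k$-juntas from $k$ different biases. From them we take the idea of treating biased Fourier coefficients as polynomials in the bias and differentiating them. Their algorithm enumerates assignments to the relevant coordinates, which is too expensive for our targets, since these can depend on all $d$ coordinates. Juntas are also the targets of recent results on gradient training with shifted inputs [CMM25, MAC+26] and with random walks [CMM26].

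Kalai and Teng [KT08] (see also [KST09]) learn decision trees by growing monomials one coordinate at a time, and our search has the same form. They give each coordinate an independent random bias, which prevents cancellations. A Hamming-weight curriculum treats all coordinates alike, and the example above shows that cancellations then persist at every bias. The general bound for trees under such distributions is quasi-polynomial [FK14]. Sparse polynomials are learnable with membership queries [KM93], including local ones [AFK13], and such queries are related to specially designed training distributions in [MAC+26].

Correlating with the squared residual is an idea of Andoni, Panigrahy, Valiant and Zhang [APVZ14]. They use it for Gaussian and continuous uniform inputs, and it does not work on the uniform hypercube, where the square of a monomial is constant. The gap between the square loss and general statistics is studied for juntas in [JMS24]. Our algebraic recovery step combines Prony's method with the halving argument of sparse interpolation [RB91]. Our lower bounds apply the correlation method of [BFJ+94, AS20] to families that remain hard at all available biases at once.

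## 2 Setting and Informal Contributions

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $f=\sum_S\hat f(S)\chi_S$. For $s\ge2$ and $1\le k\le d$, let $\mathcal P(s,k)$ be the class of functions $f:\{\pm1\}^d\to[-1,1]$ of degree at most $k$ with at most $s$ nonzero coefficients. Logarithms are in base 2, and $L:=\lfloor\log s\rfloor$.

We assume that the labels satisfy $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$, and that $\mathrm{Var}(y\mid x)$ does not depend on $x$. This covers exact labels, independent bounded additive noise, and random flips of Boolean labels.

Let $\mathcal D_\nu$ be the product distribution whose coordinates have mean $\nu$, and let $\mathbb E_\nu$ be its expectation. The Hamming weight $H(x)$ is the number of negative coordinates. A distribution is *exchangeable* if the probability of $x$ depends only on $H(x)$. Our main algorithm receives $m$ i.i.d. samples with inputs from
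$$
\mathcal D_{\rm mix}=(1-\rho)\mathcal D_0+\frac{\rho}{2k}\sum_{j=1}^{2k}\mathcal D_{\mu_j},\qquad \mu_j=\frac{j\mu}{2k},
\tag{1}
$$
where $\mu\in(0,1)$ and $\rho\in(0,1/2]$. This is the mixture of [ACL23], with the sparse part spread over $2k$ biases.

**Description of the Training Strategies.** We compare strategies in the following model.

**Definition 1 (Noisy learner).** A $(Q,\tau,B)$-*learner*, with $0<\tau\le1$, proceeds in steps. At each step, depending on the past, it chooses an exchangeable input distribution and some statistics $q(x,y)\in[-1,1]$, which may be randomized. A fresh batch of $B$ labelled samples is drawn. The learner receives the batch mean of each statistic plus independent $\mathrm{Unif}[-\tau,\tau]$ noise. After at most $Q$ statistics in total, it outputs a function. Its *cost* is $Q/\tau$. It is *correlational* if all its statistics are affine in $y$.

Noisy-SGD as defined in [ACL23], with $T$ steps, $P$ weights, gradient range $A$ and noise level $\tau\le A$, is a $(TP,\tau/A,B)$-learner. Sample weights in $[0,1]$ can be absorbed into $q$, so self-paced selection is included. Training with the square loss, with bounded unclipped gradients and sample weights that ignore the label, is correlational.

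**Informal Statement of the Results.** As in [ACL23], the lower bounds concern batches large enough for the injected noise to dominate the sampling noise. They include population gradients, and hence statistical queries. The upper bounds use batches of size polynomial in the cost.

**Theorem 1 (Theorems 4, 5 and 6, Informal).** *Let $k\le\sqrt d$, and consider targets in $\mathcal P(s,k)$ whose coefficients lie on a grid of mesh $1/\mathrm{poly}(s)$. Up to factors polynomial in $d$ and $s$, the optimal cost of learning to error $1/(2\sqrt s)$ is as follows.*

| Training strategy | Cost |
|---|---|
| Dense inputs only (classical) | $d^{\Theta(k)}$ |
| Hamming-weight curriculum, correlational learner | $d^{\Theta(\min\{k,\log s\})}$ |
| Hamming-weight curriculum, any learner | $(2+k/\log s)^{\Theta(\log s)}$ |

*The last cost is attained using only self-paced gradients of the square loss.*

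**Theorem 2 (Theorems 3 and 7, Informal).** *Fix $\mu$. A 2-layer ReLU network grown by a self-paced, sparse-to-dense curriculum on samples from (1) learns every $f\in\mathcal P(s,k)$ to error $\epsilon$ at every input. It needs $\mathrm{poly}(s,2^k,1/\epsilon)\log(d)/\rho$ samples. For $s=d$, $k=\lfloor\log d\rfloor$ and noisy labels, no mixture of $o(\log d)$ biases allows polynomial cost.*

**Summary.** Self-pacing removes the dimension from the base of the exponential. With $s=d$ monomials, Hamming-weight curricula achieve polynomial cost exactly when $k=O(\log d)$. At that degree, they need both self-pacing and logarithmically many phases if the loss is the square loss.

## 3 Positive Results for Self-Paced Curricula

**The Algorithm.** The model is $\mathrm{NN}(x)=\sum_{S\in\mathcal S}a_S\chi_S(x)$, where $\mathcal S$ is a *down-set*, that is, a nonempty family closed under taking subsets. Its *frontier* is
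$$
\partial\mathcal S=\{T\notin\mathcal S:\ T\setminus\{i\}\in\mathcal S\text{ for some }i\in T\}.
$$
During a phase with bias $\nu$, each $T\in\partial\mathcal S$ has a candidate unit
$$
\phi_{T,\nu}(x)=\prod_{i\in T}\frac{x_i-\nu}{2}
$$
with output weight zero. Both $\chi_T$ and $\phi_{T,\nu}$ are functions of $\sum_{i\in T}x_i$, so each is a fixed linear combination of $|T|+1$ ReLU neurons. The model is therefore a 2-layer ReLU network. As in cascade-correlation [FL89], a candidate is recruited when its gradient is large.

**Definition 2 (Self-paced gradients).** Consider a model $g$, a bound $R$, and a batch of $B$ samples from $\mathcal D_\nu$. Let $\Delta=y-g(x)$, clipped to $[-R,R]$. Place each sample independently in *lesson* $\sigma\in\{\pm1\}$ with probability $(1+\sigma\Delta/R)/2$, and set
$$
G_{T,\nu,\sigma}=\frac1B\sum_{\text{samples in lesson }\sigma}\Delta\,\phi_{T,\nu}(x)+Z,\qquad Z\sim\mathrm{Unif}[-\tau,\tau].
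$$

One lesson favours the samples that the model underestimates, and the other favours those that it overestimates. The clipping will be inactive in our proofs. Then $G_{T,\nu,\sigma}$ is the noisy negative gradient of the lesson's square loss in the output weight of the candidate.

> **Algorithm 1 (Self-paced curriculum with threshold $\eta$).**
>
> Assign each sample to a phase $j\in\{0,\dots,2k\}$, drawn from the posterior law of its component in (1) given $H(x)$. Set $\mathcal S=\{\emptyset\}$ and $a_\emptyset=0$. Repeat the following round, always on unused batches.
>
> 1. **Sweep.** For $j=2k,\dots,0$, take a batch from phase $j$ and compute $G_{T,\mu_j,\pm1}$ for all $T\in\partial\mathcal S$, with $g=\mathrm{NN}$. Mark $T$ if one of these exceeds $\eta$ in absolute value.
> 2. **Grow.** If nothing is marked and this is not the first round, return $\mathrm{NN}$. Otherwise add the marked sets and their subsets to $\mathcal S$, giving new sets weight zero.
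> 3. **Fit.** On a batch from phase 0, make the gradient step $a_S\leftarrow a_S+\frac1B\sum\Delta\chi_S(x)+Z_S$ for all $S\in\mathcal S$, with $Z_S\sim\mathrm{Unif}[-\tau,\tau]$. Set to zero all weights with $|a_S|\le\eta$.

**Main Theorem.** Define
$$
N=s^24^k,\qquad \Lambda=\Big(\frac{4e}{\mu(1-\mu^2)}\Big)^{2k}.
$$

**Theorem 3 (Main Positive Result).** *Let $f\in\mathcal P(s,k)$ and $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with $R=3s$ and*
$$
\eta=\frac{\epsilon^2}{4R\Lambda\,81^kN^2},\qquad \tau\le\frac\eta2,\qquad B\ge\frac{8R^2}{\eta^2}\ln\frac{56kN^2d}{\delta},\qquad m\ge\frac{16kNB}{\rho}.
$$
*With probability at least $1-\delta$, it stops within $2N$ rounds, with $|\mathcal S|\le N$ and*
$$
\max_{x\in\{\pm1\}^d}|\mathrm{NN}(x)-f(x)|\le\epsilon .
$$

A decision tree of depth $k$ with real leaves has degree at most $k$ and at most $4^k$ monomials. This gives the following.

**Corollary 1.** *Fix $\mu$, and let $\rho,\epsilon\ge1/\mathrm{poly}(d)$. Algorithm 1 learns in polynomial time every $[-1,1]$-valued sum of polynomially many decision trees of depth $O(\log d)$. For a Boolean tree of that depth, $\mathrm{sgn}(\mathrm{NN})$ is correct at every input, even under random label flips of constant rate $\beta<1/2$, provided that $\epsilon<1-2\beta$.*

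*Remark 1.* The guarantee holds at every input, so it transfers to any test distribution. The constant $\mu$ can be arbitrarily small. The bound on the number of rounds depends on neither $d$ nor $\rho$. After rescaling, the theorem covers the three two-monomial targets tested in [ACL23].

**Proof Outline.** The sum and the difference of the two lessons measure the correlations of a candidate with $r=f-\mathrm{NN}$ and with $r^2$. Only subsets of unions of two monomials of $f$ can be marked, so the network stays small. Suppose that a sweep marks nothing. By interpolation, the frontier carries almost no signal at any bias in $[0,1]$. A Taylor formula adapted to $\mathcal S$ then lets us move between biases. The coefficients of $r$ on $\mathcal S$ are small at bias 0, because of the fit, so they are small at bias 1. There, they determine the *values* of $r$ at certain points, and values can be squared. Thus the coefficients of $r^2$ on $\mathcal S$ are small at bias 1. Moving back to bias 0 shows that $\mathbb E_0r^2$ is small. The proof is in Appendix A.

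**Arbitrary Degree.** When $k$ is much larger than $\log s$, the factor $2^{O(k)}$ can be improved by using sparser inputs and processing the gradients algebraically.

**Theorem 4 (Arbitrary Degree).** *Let $K=2+k/L$ and let $W\ge1$ be an integer. Every $f\in\mathcal P(s,k)$ with coefficients in $\frac1W\mathbb Z$ is recovered exactly, with probability $1-\delta$, by*

1. *a learner of cost $d\,(WK^L)^{O(1)}$ that uses only the gradients of Definition 2;*
2. *a correlational learner of cost $W^{O(1)}(d+1)^{O(\min\{k,L\})}$.*

*In both cases, the number of samples and the running time are polynomial in the stated cost and $\log(1/\delta)$.*

The proof is in Appendix B.

## 4 Negative Results

A learner *succeeds at accuracy* $\epsilon$ if its output $g$ satisfies $\|g-f\|_2\le\epsilon$, where the norm is that of $L^2(\mathcal D_0)$. A class is $\gamma$-*hard* for a family of learners if every $(Q,\tau,B)$-learner in the family succeeds, on some target in the class, with probability at most
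$$
\frac Q\tau\Big(\gamma+\frac1{\sqrt B}\Big).
$$
In particular, if $B\ge(4Q/\tau)^2$, success with probability $1/2$ on all targets requires cost at least $1/(4\gamma)$.

**Theorem 5 (Main Negative Result).** *Let $4L\le k\le d$. The targets in $\mathcal P(s,k)$ with coefficients in $2^{-L}\mathbb Z$ and exact labels are $\gamma$-hard for all learners at accuracy $1/(2\sqrt s)$, with*
$$
\gamma=2\sqrt d\,(8L/k)^{L/2}.
$$

**Theorem 6 (Self-Pacing Is Necessary).** *Let $\ell=\min\{k,L\}\le d/2$. The targets in $\mathcal P(s,k)$ with coefficients in $2^{-L}\mathbb Z$ and exact labels are $\gamma$-hard for correlational learners at accuracy $1/(2\sqrt s)$, with*
$$
\gamma=2\binom{\lfloor d/2\rfloor}{\ell}^{-1/2}.
$$

For $k\ge64L$ we have $(k/8L)^{L/2}\ge(k/L)^{L/4}$, while for $k<64L$ the quantity $K^L$ is polynomial in $s$. Theorems 4, 5 and 6 therefore give the last two rows of Theorem 1.

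**Theorem 7 (Many Phases Are Necessary).** *Let $y=f(x)+\xi$, where $\xi$ is independent noise with a fixed even $C^\infty$ density supported in $[-1/2,1/2]$. For every $C$ there is $c>0$ such that the following holds for large $d$. For any $1\le J\le c\log d$ and any biases $\nu_1,\dots,\nu_J$, the functions of at most $\log d$ coordinates with values in $[-1/2,1/2]$ are $d^{-C}$-hard at accuracy $d^{-2}$ for learners that use only mixtures of $\mathcal D_{\nu_1},\dots,\mathcal D_{\nu_J}$.*

By Theorem 3, the same class is learned at polynomial cost from $2\lfloor\log d\rfloor+1$ biases. The three theorems are proved in Appendix C. Theorems 3 and 6 also give a superpolynomial separation on a common sampling distribution.

**Corollary 2.** *Let $s=d$, $k=\lfloor\log d\rfloor$, $\mu=\rho=1/2$ and $\epsilon=1/(2\sqrt d)$. On samples from $\mathcal D_{\rm mix}$, Algorithm 1 learns all of $\mathcal P(s,k)$ with time, sample size and inverse noise level bounded by a fixed polynomial in $d$. For every constant $C$, square-loss noisy-SGD on fresh samples from $\mathcal D_{\rm mix}$, on any network whose per-sample gradient coordinates are bounded by $A$, fails on some target with probability $1-o(1)$ if $TPA/\tau\le d^C$ and $B\ge d^{3C}$.*

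*Remark 2.* The hard targets of Theorem 6 take three values. Two would not suffice, because every statistic of a binary label is affine in that label.

## 5 Conclusion

We determined how much a Hamming-weight curriculum can help on targets with many monomials. Sparse inputs with residual-dependent selection attain the optimal exponent, and for logarithmic degree they give a polynomial-time training procedure for all coefficients.

Algorithm 1 grows its network and thresholds its weights, and the learners of Theorem 4 use linear algebra on the gradients. We do not prove that plain SGD on a fixed fully connected network achieves these bounds. It also remains open to remove the grid assumption from Theorem 4. We have not optimized the polynomial exponents or tested the algorithms empirically.

## A Proof of Theorem 3

For $F:\{\pm1\}^d\to\mathbb R$ and $S\subseteq[d]$, define the univariate polynomial
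$$
F_S(t)=\sum_{T\supseteq S}\hat F(T)\,t^{|T\setminus S|}.
$$
It is the derivative $\partial_S$ of the multilinear extension of $F$ at $(t,\dots,t)$. In particular, $F_S(0)=\hat F(S)$ and $F(x)=\sum_SF_S(t)\prod_{i\in S}(x_i-t)$ for every $t$. Let $x^S$ be the input that equals $-1$ exactly on $S$. Independence, the chain rule and Möbius inversion give, respectively,
$$
\mathbb E_\nu[F\phi_{S,\nu}]=\Big(\frac{1-\nu^2}{2}\Big)^{|S|}F_S(\nu),
\tag{2}
$$
$$
F_S'=\sum_{i\notin S}F_{S\cup\{i\}},
\tag{3}
$$
$$
F(x^S)=\sum_{A\subseteq S}(-2)^{|A|}F_A(1),\qquad F_S(1)=2^{-|S|}\sum_{A\subseteq S}(-1)^{|A|}F(x^A).
\tag{4}
$$
In $(r^2)_S$, the square is always taken on the hypercube, before extending multilinearly.

Let $\mathcal M=\{S:\hat f(S)\ne0\}$. Let $\mathcal K$ consist of $\emptyset$ and all subsets of the sets $S\cup S'$ with $S,S'\in\mathcal M$. Then $\mathcal K$ is a down-set with at most $N$ members, each of size at most $2k$. If $\hat r$ is supported on $\mathcal M$, then
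$$
r_T\equiv0\quad\text{and}\quad(r^2)_T\equiv0\qquad\text{for all }T\notin\mathcal K.
\tag{5}
$$

### A.1 The Frontier Always Carries a Signal

**Lemma 1.** *Let $\mathcal S$ be a down-set, $A\in\mathcal S$ and $t,t_0\in[0,1]$. For every $F$,*
$$
|F_A(t)|\le\sum_{S\in\mathcal S}|F_S(t_0)|+\sum_{T\in\partial\mathcal S}\ \sup_{[0,1]}|F_T|.
$$

*Proof.* Let
$$
\Psi(u)=\sum_{S\in\mathcal S,\ S\supseteq A}(t-u)^{|S\setminus A|}F_S(u),
$$
so that $\Psi(t)=F_A(t)$. Differentiate using (3). Consider $T\in\mathcal S$ with $T\supsetneq A$. Differentiating its own power of $t-u$ gives $-|T\setminus A|(t-u)^{|T\setminus A|-1}F_T(u)$. Each of the $|T\setminus A|$ sets $T\setminus\{i\}$ with $i\in T\setminus A$ belongs to $\mathcal S$ and contributes $(t-u)^{|T\setminus A|-1}F_T(u)$. These terms cancel. What remains is
$$
\Psi'(u)=\sum_{T\in\partial\mathcal S,\ T\supseteq A}n_T\,(t-u)^{|T\setminus A|-1}F_T(u),
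$$
where $n_T\le|T\setminus A|$ counts the $i\in T\setminus A$ with $T\setminus\{i\}\in\mathcal S$. The integral of $n_T|t-u|^{|T\setminus A|-1}$ between $t_0$ and $t$ is at most 1. Since $|\Psi(t_0)|\le\sum_{S\in\mathcal S}|F_S(t_0)|$, the result follows. ∎

**Lemma 2.** *Let $\hat r$ be supported on $\mathcal M$, let $\mathcal S\subseteq\mathcal K$ be a down-set, and let $\zeta\le(9^kN)^{-2}$. Assume that $|\hat r(S)|\le\zeta$ for all $S\in\mathcal S$, and that $|r_T|,|(r^2)_T|\le\zeta$ on $[0,1]$ for all $T\in\partial\mathcal S$. Then $\mathbb E_0r^2\le N\zeta$.*

*Proof.* By (5), for $F=r$ or $F=r^2$ the two sums in Lemma 1 have at most $N$ nonzero terms in total.

Apply Lemma 1 to $r$ with $t_0=0$ and $t=1$. This gives $|r_A(1)|\le N\zeta$ for all $A\in\mathcal S$. Since $\mathcal S$ is a down-set, the first identity in (4) gives, for all $S\in\mathcal S$,
$$
|r(x^S)|\le3^{|S|}N\zeta\le9^kN\zeta .
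$$
The second identity in (4), applied to $r^2$, then gives $|(r^2)_S(1)|\le(9^kN\zeta)^2\le\zeta$ for all $S\in\mathcal S$.

Now apply Lemma 1 to $r^2$ with $A=\emptyset$, $t_0=1$ and $t=0$. We obtain $\mathbb E_0r^2=(r^2)_\emptyset(0)\le N\zeta$. ∎

**Lemma 3.** *If $F$ has degree at most $2k$, then for every $T$,*
$$
\sup_{[0,1]}|F_T|\le\Lambda\max_{0\le j\le2k}\big|\mathbb E_{\mu_j}[F\phi_{T,\mu_j}]\big|.
$$

*Proof.* Let $n=2k$. We may assume $|T|\le n$, since otherwise $F_T\equiv0$. The polynomial $F_T$ has degree at most $n$. On $[0,1]$, the absolute values of the Lagrange polynomials for the nodes $\mu_0,\dots,\mu_n$ sum to at most
$$
\sum_{j=0}^n\frac{(n/\mu)^n}{j!\,(n-j)!}=\frac{(2n/\mu)^n}{n!}\le\Big(\frac{2e}{\mu}\Big)^n.
$$
By (2), $|F_T(\mu_j)|\le(2/(1-\mu^2))^n\,|\mathbb E_{\mu_j}[F\phi_{T,\mu_j}]|$. Multiply the two bounds. ∎

### A.2 Analysis of the Training

**Population Gradients.** Let $r=f-g$, and suppose that the clipping in Definition 2 is inactive. Then $\mathbb E[\Delta\mid x]=r(x)$, and $\mathbb E[\Delta^2\mid x]$ equals $r(x)^2$ plus a constant. For $T\ne\emptyset$ the unit $\phi_{T,\nu}$ has mean zero, so
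$$
\mathbb E\,G_{T,\nu,\sigma}=\frac12\mathbb E_\nu[r\phi_{T,\nu}]+\frac{\sigma}{2R}\mathbb E_\nu[r^2\phi_{T,\nu}].
\tag{6}
$$
In the fitting step, the mean of the updated weight before thresholding is $a_S+\hat r(S)=\hat f(S)$.

**Concentration.** The posterior of the component given $x$ depends only on $H(x)$. Hence the assigned phase and the sample have the same joint law as the true component and the sample. We may therefore regard phase $j$ as an initial segment of an infinite i.i.d. stream from $\mathcal D_{\mu_j}$, and analyze the algorithm on these streams.

Each phase has expected size at least $m\rho/(2k)\ge8NB$. By the Chernoff bound, all phases have at least $4NB$ samples, except with probability $(2k+1)e^{-NB}\le\delta/2$. This is enough for $2N$ rounds.

Conditionally on the earlier batches, each gradient is a mean of $B$ independent terms in $[-R,R]$, plus noise of size at most $\eta/2$. By Hoeffding's inequality, it is within $\eta$ of its mean except with probability $2\exp(-B\eta^2/(8R^2))$. Thus, with probability at least $1-\delta/2$, this holds for all of the first $14kN^2d$ gradients. We assume both events from now on.

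**The Network Stays Small.** We show by induction that $\mathcal S\subseteq\mathcal K$, that $a_S=0$ for $S\notin\mathcal M$, and that $|a_S|\le2$ for all $S$.

These conditions hold initially. They imply that $|y-\mathrm{NN}(x)|\le1+2s\le R$, so the clipping is inactive, and that $\hat r$ is supported on $\mathcal M$. By (2), (5) and (6), the gradients of a set $T\notin\mathcal K$ have mean zero, so $T$ is not marked. Hence $\mathcal S\subseteq\mathcal K$ after growing. The gradient step puts each $a_S$ within $\eta$ of $\hat f(S)$. Thresholding then erases the weights outside $\mathcal M$, and leaves $|a_S|\le1+\eta\le2$ and
$$
|a_S-\hat f(S)|\le2\eta\qquad\text{for all }S\in\mathcal S.
\tag{7}
$$

Every round other than the first and the last enlarges $\mathcal S$, so there are at most $N+1\le2N$ rounds. Each computes at most $2(2k+1)Nd+N\le7kNd$ gradients. The concentration event therefore covers the whole run.

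**The Final Error.** In the last round, (7) holds and no set is marked. Hence the means in (6) are at most $2\eta$ in absolute value, for all $T\in\partial\mathcal S$, all phases and both lessons. Adding and subtracting the two lessons gives
$$
|\mathbb E_{\mu_j}[r\phi_{T,\mu_j}]|\le4\eta,\qquad|\mathbb E_{\mu_j}[r^2\phi_{T,\mu_j}]|\le4R\eta .
$$
By Lemma 3 and (7), Lemma 2 applies with $\zeta=4R\Lambda\eta=\epsilon^2/(81^kN^2)$. Since $r$ has at most $s$ monomials,
$$
\max_x|r(x)|\le\sqrt{s\,\mathbb E_0r^2}\le\sqrt{sN\zeta}\le\epsilon .\qquad∎
$$

## B Proof of Theorem 4

Let $D=2L+1$, and define the *moments*
$$
M_T=f_T(1)=\sum_{S\supseteq T}\hat f(S)\in\tfrac1W\mathbb Z.
$$
We first list all nonzero moments with $|T|\le D$, and then recover $f$ from that list.

We have $|M_T|\le s$, and $M_T=0$ unless $T$ is contained in a member of $\mathcal M$. Since $k/K\le L$, the number of sets of size at most $D$ contained in a member of $\mathcal M$ is at most
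$$
s\sum_{j\le D}\binom kj\le sK^D(1+1/K)^k\le sK^De^L=:N_0 .
$$
In this appendix we set $R=s+s2^DN_0$. Both $N_0$ and $R$ are $K^{O(L)}$.

### B.1 First Step: Finding the Moments

**Lemma 4.** *There are $n=O(\log W+L\log K)$ and biases $\nu_0,\dots,\nu_n\in(0,1)$ with the following property. Let $F$ have degree at most $2k$ and $\sum_S|\hat F(S)|\le R^2$. Let $|A|\le D$, and write $F_A(1-u)=\sum_jp_ju^j$. Estimates of $\mathbb E_{\nu_l}[F\phi_{A,\nu_l}]$, $0\le l\le n$, with a suitable error $(WK^L)^{-O(1)}$, determine $p_0,\dots,p_D$ within $1/(3W^2)$.*

*Proof.* For complex $|u|\le1/K$ we have $|F_A(1-u)|\le R^2(1+1/K)^{2k}\le R^2e^{2L}=:R_1$. Cauchy's estimate gives $|p_j|\le R_1K^j$. Set
$$
u_*=\frac1{100K},\qquad n=\big\lceil\log(6R_1W^2u_*^{-D})\big\rceil\ge D,\qquad v_l=1+\frac ln,\qquad\nu_l=1-u_*v_l .
$$
Suppose that the estimates have error at most $(u_*/2)^D50^{-n}$. Since $(1-\nu_l^2)/2\ge u_*/2$, identity (2) gives each $F_A(\nu_l)$ within $50^{-n}$. The terms with $j>n$ contribute at most $R_1\sum_{j>n}50^{-j}\le R_150^{-n}$ to this value. We thus know the polynomial $\sum_{j\le n}p_ju_*^jv^j$ at $v_0,\dots,v_n\in[1,2]$ within $2R_150^{-n}$.

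The absolute values of all coefficients of all Lagrange polynomials for these nodes sum to at most
$$
\sum_{l=0}^n\frac{(3n)^n}{l!\,(n-l)!}\le(6e)^n\le25^n .
$$
Interpolation therefore gives each $p_ju_*^j$ within $2R_12^{-n}\le u_*^D/(3W^2)$. ∎

We proceed by induction on $b=0,\dots,D$. Suppose that the moments of order less than $b$ are known, and let
$$
g=\sum_{|T|<b}M_T\prod_{i\in T}(x_i-1),\qquad r=f-g .
$$
Then $r$ has degree at most $k$, $\sum_S|\hat r(S)|\le R$ and $|y-g(x)|\le R$. By (6), the self-paced gradients of the model $g$ provide the estimates required by Lemma 4 for $F=r^2$ and $A\ne\emptyset$. The sum of the two lessons provides them for $F=r$ and any $A$, including $A=\emptyset$.

We have $r_T(1)=0$ for $|T|<b$, and $r_T(1)=M_T$ for $|T|=b$. Using both identities in (4),
$$
(r^2)_T(1)=0\quad(|T|<b),\qquad(r^2)_T(1)=(-2)^bM_T^2\quad(|T|=b).
$$
Moreover, $F_A(1-u)=\sum_{T\supseteq A}F_T(1)(-u)^{|T\setminus A|}$ for every $F$. Hence, for $1\le|A|\le b$, the coefficient of $u^{b-|A|}$ in $(r^2)_A(1-u)$ equals
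$$
\pm\,2^b\sum_{T\supseteq A,\ |T|=b}M_T^2 .
$$
This is either zero or at least $W^{-2}$ in absolute value. So Lemma 4 lets us test whether $A$ is contained in a set $T$ of size $b$ with $M_T\ne0$.

Starting from $\emptyset$, test all one-element extensions of the sets retained so far, up to size $b$, and retain those that pass. This finds every such $T$ with at most $dN_0$ tests. For each of them, $M_T$ is the constant coefficient of $r_T(1-u)$, which we obtain exactly by Lemma 4 and rounding to $\frac1W\mathbb Z$. For $b=0$, only this last step is needed.

In total we use $d\,(WK^L)^{O(1)}$ gradients, each bounded by $R$ before noise and needed to accuracy $(WK^L)^{-O(1)}$. By Hoeffding's inequality, a noise level $(WK^L)^{-O(1)}$ and a batch size $(WK^L)^{O(1)}\log(2d/\delta)$ suffice.

### B.2 Second Step: Recovering the Monomials

Assume $f\ne0$. Let $\mathcal T$ be the family of sets of size at most $L$ contained in a member of $\mathcal M$. Define $V\in\mathbb R^{\mathcal M\times\mathcal T}$ by $V_{S,T}=\mathbb 1(T\subseteq S)$.

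**Lemma 5.** *The rows of $V$ are linearly independent.*

*Proof.* Suppose that $c\ne0$ and $c^\top V=0$. Then $\sum_Sc_S\mathbb 1(T\subseteq S)=0$ for all $T$ with $|T|\le L$. Start with the support of $c$. While at least two sets remain, choose a coordinate on which they disagree and keep a side containing at most half of them. After at most $L$ steps, one set $S_0$ remains. The indicator of the imposed conditions is a linear combination of the functions $S\mapsto\mathbb 1(T\subseteq S)$ with $|T|\le L$. Hence $c_{S_0}=0$, a contradiction. ∎

In particular, the list of moments is empty only if $f=0$. Define matrices indexed by $\mathcal T$:
$$
\mathsf H=(M_{T\cup T'})_{T,T'}=V^\top\mathsf CV,\qquad\mathsf H_i=(M_{T\cup T'\cup\{i\}})_{T,T'}=V^\top\mathsf E_i\mathsf CV,
$$
where $\mathsf C=\mathrm{diag}(\hat f(S))$ and $\mathsf E_i=\mathrm{diag}(\mathbb 1(i\in S))$.

No column of $V$ is zero and $\mathsf CV$ has independent rows, so no row of $\mathsf H$ is zero. Thus $\mathcal T$ consists exactly of the subsets of size at most $L$ of the listed sets. We can therefore construct $\mathsf H$ and all $\mathsf H_i$ from the list.

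By Lemma 5, the pseudoinverse of $\mathsf H$ is $V^+\mathsf C^{-1}(V^\top)^+$. Consequently,
$$
\mathsf P:=\mathsf H\mathsf H^+=V^\top(V^\top)^+,\qquad\mathsf P_i:=\mathsf H_i\mathsf H^+=V^\top\mathsf E_i(V^\top)^+ .
$$
Since $(V^\top)^+V^\top$ is the identity, for $I\subseteq[j]$ we get
$$
\prod_{i\in I}\mathsf P_i\prod_{i\in[j]\setminus I}(\mathsf P-\mathsf P_i)=V^\top\,\mathrm{diag}\big(\mathbb 1(S\cap[j]=I)\big)\,(V^\top)^+ .
$$
This matrix is nonzero exactly when some $S\in\mathcal M$ satisfies $S\cap[j]=I$. For $j=1,\dots,d$, extend the surviving patterns $I$ by one coordinate and apply this test. At most $s$ patterns survive each time, and at the end they form $\mathcal M$. The coefficients are the unique solution $c$ of $V^\top c=(M_T)_{T\in\mathcal T}$. All matrices are rational, of dimension at most $N_0$, and the displayed formulas show that their entries have polynomial bit length. This proves part 1.

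For part 2, if $k\le L$, estimate every coefficient of degree at most $k$ under $\mathcal D_0$ and round. Otherwise, apply Lemma 4 to $F=f$ and all $|A|\le D$, using the statistics $y\phi_{A,\nu_l}(x)$. This gives all moments of order at most $D$, and we finish as above. The cost bound follows from $K\le d+2$. ∎

## C Proofs of the Negative Results

### C.1 Two General Lemmas

**Lemma 6.** *Let $\mathcal F$ be a finite family of targets at pairwise distance greater than $2\epsilon$. Assume that for every allowed distribution $\mathcal D$ and statistic $q$ there is a number $q_0$ such that*
$$
\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\big|\mathbb E_{\mathcal D,f}\,q-q_0\big|\le\gamma_0 .
$$
*Then $\mathcal F$ is $(\gamma_0/2+1/|\mathcal F|)$-hard at accuracy $\epsilon$.*

*Proof.* Consider a reference run in which each answer is $q_0$ plus uniform noise. It does not depend on $f$, and its output is successful for at most one target.

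Couple this run with the run on $f$. While the transcripts agree, the two runs choose the same statistics. Given the batch, the two answers to $q$ can be coupled to differ with probability at most $|\bar q-q_0|/(2\tau)$, where $\bar q$ is the batch mean. Also, $\mathbb E|\bar q-\mathbb E_{\mathcal D,f}\,q|\le B^{-1/2}$. Hence the runs differ with probability at most
$$
\frac1{2\tau}\,\mathbb E\sum_q\big(|\mathbb E_{\mathcal D,f}\,q-q_0|+B^{-1/2}\big),
$$
where the sum is over the statistics of the reference run. Averaging over $f$, the success probability is at most $1/|\mathcal F|+Q(\gamma_0+B^{-1/2})/(2\tau)$. Finally, use $Q/\tau\ge1$. ∎

Only the means of the statistics enter Lemma 6, so we may treat them as deterministic from now on.

**Lemma 7.** *Let $\mathcal F$ be a finite family of functions bounded by 1, with $|\mathbb E_{\mathcal D}ff'|\le\kappa$ for distinct members. For every function $\beta$ bounded by 1,*
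$$
\frac1{|\mathcal F|}\sum_{f\in\mathcal F}|\mathbb E_{\mathcal D}\,\beta f|\le\big(\kappa+1/|\mathcal F|\big)^{1/2}.
$$
*If the hypothesis holds for every $\mathcal D_\nu$, the conclusion holds for every exchangeable $\mathcal D$, with an extra factor $\sqrt{d+1}$.*

*Proof.* For suitable signs $\sigma_f$, the left side equals $\mathbb E_{\mathcal D}\beta\bar f$, where $\bar f=|\mathcal F|^{-1}\sum_f\sigma_ff$. We have $\mathbb E_{\mathcal D}\bar f^2\le\kappa+1/|\mathcal F|$, and Cauchy–Schwarz gives the first claim.

For $\nu=1-2j/d$, the value $j$ is a mode of $H(x)$ under $\mathcal D_\nu$, so it has probability at least $1/(d+1)$. Thus the mean of $\bar f^2$ on the slice $\{H(x)=j\}$ is at most $(d+1)(\kappa+1/|\mathcal F|)$. Every exchangeable distribution is a mixture of uniform distributions on slices. ∎

For a set $U$ of pair indices, let
$$
h_U(x)=\prod_{i\in U}\frac{x_{2i-1}-x_{2i}}2\in\{-1,0,1\}.
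$$
This function has degree $|U|$ and $2^{|U|}$ monomials, and
$$
\mathbb E_\nu h_U^2=\Big(\frac{1-\nu^2}2\Big)^{|U|}.
\tag{8}
$$

### C.2 Proof of Theorem 5

We multiply a factor that is rarely nonzero on very sparse inputs by a parity that is hidden on all other inputs.

Let $n=\lfloor k/2\rfloor\ge0.4k$, and reserve $n$ coordinates after the first $2L$. Choose greedily a maximal family of subsets $U$ of these coordinates with pairwise symmetric differences larger than $n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all subsets. So the family has at least $e^{n/8}$ members.

Let $\mathcal F$ consist of the functions $f_U=h_{[L]}\chi_U$. They belong to $\mathcal P(s,k)$ and have nonzero coefficients $\pm2^{-L}$. Their squared distances are $2^{1-L}>1/s$, as required.

For $u\in[0,1]$, the inequality $z^Le^{-z}\le(L/e)^L$ gives
$$
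u^Le^{-un/8}\le\Big(\frac{8L}{en}\Big)^L\le\Big(\frac{8L}k\Big)^L=:\kappa .
$$
Taking $u=1$ shows that $1/|\mathcal F|\le\kappa$. Taking $u=1-\nu^2$ and using (8), for $U\ne U'$ and every $\nu$,
$$
|\mathbb E_\nu f_Uf_{U'}|\le(u/2)^L(1-u)^{n/8}\le\kappa .
$$

For a statistic $q$, let $\beta(x)=(q(x,1)-q(x,-1))/2$. Let $\alpha(x)$ equal $q(x,0)$ where $h_{[L]}(x)=0$, and $(q(x,1)+q(x,-1))/2$ elsewhere. Then $q(x,f_U(x))=\alpha(x)+\beta(x)f_U(x)$ for all $U$. By Lemma 7, we can apply Lemma 6 with $q_0=\mathbb E_{\mathcal D}\alpha$ and $\gamma_0=\sqrt{2(d+1)\kappa}\le2\sqrt{d\kappa}$. Since $1/|\mathcal F|\le|\mathcal F|^{-1/2}\le\sqrt\kappa$, the family is $2\sqrt{d\kappa}$-hard. ∎

### C.3 Proof of Theorem 6

Let $\mathcal F=\{h_U:U\subseteq[\lfloor d/2\rfloor],\ |U|=\ell\}$. If $i\in U\setminus U'$, swapping $x_{2i-1}$ and $x_{2i}$ negates $h_U$ and preserves $h_{U'}$. Hence these functions are orthogonal under every exchangeable distribution. Their squared distances under $\mathcal D_0$ are $2^{1-\ell}>1/s$.

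A correlational statistic has the form $\alpha(x)+\beta(x)y$ with $|\beta|\le1$. By Lemma 7 with $\kappa=0$, we can apply Lemma 6 with $q_0=\mathbb E_{\mathcal D}\alpha$ and $\gamma_0=|\mathcal F|^{-1/2}$. ∎

### C.4 Proof of Theorem 7

We may assume that $C\ge2$ is an integer. Add $0$ to the list of biases, which then has at most $2J$ elements. Let $\lambda=2^{-8C}$ and $b=4/\lambda$. Call a listed bias $\nu$ *moderate* if $1-\nu^2>\lambda$. Implicit constants below depend only on $C$ and on the noise density.

**Construction.** If $\nu$ is moderate, every string of $b$ bits has probability at most $(1-\lambda/4)^b<1/2$ at bias $\nu$. Positive numbers that sum to 1 and are each less than $1/2$ are the side lengths of a closed planar polygon. Hence there is $\theta_\nu:\{\pm1\}^b\to\mathbb R$ with $\mathbb E_\nu e^{\mathrm i\theta_\nu}=0$.

A *block* consists of disjoint groups $x^{\nu,n}$ of $b$ coordinates, one for each moderate $\nu$ and each $n\in[C]$. Its angle is $\Theta=\sum_{\nu,n}\theta_\nu(x^{\nu,n})/n$. The groups are independent, and the group $(\nu,|n|)$ contributes a zero factor to the following expectation:
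$$
\mathbb E_\nu e^{\mathrm in\Theta}=0\qquad\text{for moderate }\nu\text{ and }1\le|n|\le C.
\tag{9}
$$

Let $\ell=\lfloor(\log d)/4\rfloor$ and $c=1/(16C^2b)$. A block has at most $2JCb\le(\log d)/(8C)$ coordinates. For large $d$, we can place at least $d^{3/4}$ disjoint blocks after the first $2\ell$ coordinates. For each set $U$ of $4C$ blocks, let $\Theta_U$ be the sum of their angles, and define
$$
f_U=\frac1d\,h_{[\ell]}\cos\Theta_U .
$$
Each $f_U$ depends on at most $\log d$ coordinates, and the resulting family has size $|\mathcal F|=\Omega(d^{3C})$. By (9) at $\nu=0$, these functions are orthogonal and $\mathbb E_0\cos^2\Theta_U=1/2$. Their squared distances are therefore $d^{-2}2^{-\ell}>4d^{-4}$.

**Extreme Biases.** If $\nu$ is not moderate, then by (8), $f_U(x)=0$ except with probability $\lambda^\ell=O(d^{-2C})$. The mean of any statistic is thus within $O(d^{-2C})$ of $\mathbb E_\nu q(x,\xi)$, which does not depend on $U$.

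**Moderate Biases.** Let $\tilde q(x,a)=\mathbb E_\xi q(x,a+\xi)$ for $|a|\le1/d$. Its $j$-th derivative in $a$ is bounded by the $L^1$ norm of the $j$-th derivative of the noise density. Taylor's formula gives
$$
\tilde q(x,f_U(x))=\sum_{j=0}^C\frac{\partial_a^j\tilde q(x,0)}{j!}f_U(x)^j+O(d^{-C-1})=\sum_{|n|\le C}\psi_n(x)e^{\mathrm in\Theta_U(x)}+O(d^{-C-1}),
$$
where the functions $\psi_n$ are bounded by $O(1)$ and do not depend on $U$. Take $q_0=\mathbb E_\nu\psi_0$. For each fixed $n\ne0$ in this range, (9) shows that the functions $e^{\mathrm in\Theta_U}$ are orthonormal under $\mathcal D_\nu$. By Bessel's inequality and Cauchy–Schwarz, the average over $U$ of $|\mathbb E_\nu\psi_ne^{\mathrm in\Theta_U}|$ is $O(|\mathcal F|^{-1/2})=O(d^{-3C/2})$.

In both cases, the hypothesis of Lemma 6 holds with $\gamma_0=O(d^{-C-1})$. It extends to mixtures by averaging. For large $d$ we have $\gamma_0/2+1/|\mathcal F|\le d^{-C}$, which proves the theorem. ∎
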